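# Worst-Case Rates for the Distribution Function of the Log-Concave Pilot Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how far the distribution function of the log-concave maximum likelihood estimator can be from the empirical distribution function in any fixed dimension $d\ge2$. Over all log-concave true densities, the worst-case expected uniform distance is of order $n^{-2/(d+3)}$ for $d\le4$ and $n^{-2/(2d-1)}$ for $d\ge4$. The upper bound needs no smoothness, curvature or support condition. The lower bound is attained by one fixed product density with a flat direction. Thus no inequality of Marshall's type holds over the log-concave class, even in the plane. The same rates govern the worst-case underestimation of the covariance matrix, and their square roots give the worst-case total variation risk of the smoothed log-concave estimator. At the extremal density, the criterion of the smooth projection estimator with a log-concave pilot converges at these slower than parametric rates.

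## 1 Introduction

A density estimate is often the input to a second procedure. Its usefulness then depends on how well it estimates integrals, as well as on how well it estimates the density (Bickel and Ritov, 2003). The smooth projection estimator (SPE) of Battey and Liu (2013) makes this dependence explicit. It projects a nonparametric pilot onto a mixture class. The error of its criterion is controlled by the squared $\mathbb L_2$ error of the pilot and by the uniform distance between the pilot and empirical distribution functions. The criterion has a parametric rate when both are $O(n^{-1/2})$.

The log-concave maximum likelihood estimator (MLE) of Cule, Samworth and Stewart (2010) is a natural pilot, since it exploits shape and needs no tuning. Battey and Liu use it in their experiments, and note that the minimax rate for the first quantity is fast enough when $d\le3$. They analyse the second quantity only for kernel estimators.

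In one dimension the second quantity has a long history. Marshall (1970) showed that the distribution function of the monotone density MLE is never further from a concave truth than the empirical distribution function is. Kiefer and Wolfowitz (1976) showed that the two estimators are asymptotically equivalent under curvature conditions. Univariate log-concave analogues are due to Dümbgen and Rufibach (2009) and Kim, Guntuboyina and Samworth (2018). For $d\ge2$, the best bound we know over the whole log-concave class comes from the squared Hellinger risk, which is $O(n^{-2/(d+1)}\log n)$ (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). Samworth (2025) surveys this theory.

In this paper we find the correct exponent in every dimension $d\ge2$. It lies strictly between the Hellinger exponent and the parametric one (Table 1).

**Table 1.** Worst-case uniform error in estimating a log-concave distribution function, ignoring logarithms.

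| Dimension | MLE, bound from Hellinger risk | MLE, exact order (this paper) | Empirical distribution |
|---|---|---|---|
| $2$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| $3$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $d\ge4$ | $n^{-1/(d+1)}$ | $n^{-2/(2d-1)}$ | $n^{-1/2}$ |

## 2 Log-concave pilot estimator

### 2.1 Notation

Fix $d\ge2$ and let $\mathcal F_d^{LC}$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$. Let $Y_1,\dots,Y_n$, $n\ge d+1$, be independent with density $f_0=e^{\phi_0}\in\mathcal F_d^{LC}$, and let $\widehat f=e^{\widehat\phi}$ be the MLE over $\mathcal F_d^{LC}$.

The true, empirical and fitted distributions are $P$, $P_n$ and $\widehat P$. Their distribution functions are $F_0$, $F_n$, $\widehat F$, and their covariance matrices are $\Sigma_0$, $\Sigma_n$, $\widehat\Sigma$. We write $Pg=\int g\,dP$ and $\nu=P_n-P$. Lebesgue measure is $|\cdot|$, and $y=(y_1,y_\perp)\in\mathbb R\times\mathbb R^{d-1}$. The class of intersections of $k$ closed half-spaces is $\mathcal R_k$. Define

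$$m=\max(d,4),\qquad s=s_n=n^{-2/(d+m-1)}. \tag{2.1}$$

Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, and $x\approx y$ when $x\lesssim y\lesssim x$. A statement holds *with high probability* if, for each $a>0$, its constants can be chosen so that it has probability at least $1-n^{-a}$ for all large $n$.

### 2.2 Construction of the pilot

The following facts are from Cule, Samworth and Stewart (2010) and Dümbgen, Samworth and Schuhmacher (2011). Almost surely the MLE exists, is unique and is affine equivariant. The function $\widehat\phi$ is finite and continuous on the convex hull $\mathcal C_n$ of the data, equals $-\infty$ elsewhere, and maximises $P_n\phi-\int e^\phi$ over concave $\phi$. Differentiating along $\widehat\phi+t\psi$ gives

$$(P_n-\widehat P)\psi\le0\quad\text{if $\psi$ is bounded and $\widehat\phi+\psi$ is concave on $\mathcal C_n$.} \tag{2.2}$$

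In particular, $(P_n-\widehat P)\widehat\phi=0$, and $(P_n-\widehat P)g\ge0$ for convex $g$. Hence $P_n$ and $\widehat P$ have the same mean, and $\Sigma_n-\widehat\Sigma$ is non-negative definite.

### 2.3 Motivation for the rate

**Example 1.** Let $f_*(y)\propto\exp(-\|y_\perp\|^2/2)\,\mathbf 1\{y\in[0,1]^d\}$. The first coordinate is uniform and the others are independent truncated normals.

The following heuristic suggests (2.1). Cut the cube into prisms of length one in the first coordinate and width $\sqrt s$ in the others. On each prism $\log f_*$ is affine up to an error of order $s$, and there are about $N=ns^{(d-1)/2}$ observations. Fitting a concave function to them produces an error of about $N^{-2/m}$, which equals $s$ when $s=s_n$. Along a prism, concavity lets the fit bend in only one direction. The errors from different prisms therefore reinforce one another, and the fitted variance of the first coordinate is too small by about $s_n$.

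### 2.4 Statistical properties of the pilot

Theorem 2.1 shows that no log-concave density is worse than this heuristic predicts. Theorem 2.2 shows that Example 1 is as bad as predicted.

**Theorem 2.1.** *Let $d\ge2$, $k\ge1$ and $a>0$. There is $C=C(d,k,a)$ such that, for every $f_0\in\mathcal F_d^{LC}$ and $n\ge d+1$, with probability at least $1-n^{-a}$,*

$$\sup_{R\in\mathcal R_k}|\widehat P(R)-P_n(R)|\le C(\log n)^C s_n .$$

**Theorem 2.2.** *Let $d\ge2$ and $f_0=f_*$. With high probability,*

$$\|\widehat F-F_n\|_\infty\ \ge\ (\Sigma_n-\widehat\Sigma)_{11}\ \gtrsim\ s_n
\qquad\text{and}\qquad \|\widehat f-f_*\|_{\mathbb L_1}\lesssim s_n .$$

**Corollary 2.3.** *For each fixed $d\ge2$, as $n\to\infty$, with suprema over $f_0\in\mathcal F_d^{LC}$,*

$$\sup\mathbb E\|\widehat F-F_n\|_\infty\ \approx\ \sup\mathbb E\|\widehat F-F_0\|_\infty\ \approx\ \sup\mathbb E\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_n-\widehat\Sigma)\}\ \approx\ s_n .$$

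**Remark 1.** Since $\mathbb E\|F_n-F_0\|_\infty\le Cn^{-1/2}$, the ratio $\|\widehat F-F_0\|_\infty/\|F_n-F_0\|_\infty$ grows in probability like a power of $n$ under $f_*$. Marshall's inequality therefore fails for $d\ge2$, even if a polylogarithmic factor is allowed.

**Remark 2.** The discontinuity of $f_*$ does not affect the first two suprema in Corollary 2.3. For fixed $n$ these risks are continuous in total variation, and smooth positive densities are dense in $\mathcal F_d^{LC}$.

To prove Theorem 2.1 we add $s\mathbf 1_R$ to $\widehat\phi$, take the least concave majorant and apply (2.2). Taking the majorant changes the function only on nearly affine pieces of $\widehat\phi$ that reach a face of $R$. The main step, Proposition A.3, shows that these pieces have the complexity of a $(d-1)$-dimensional problem, whatever the concave function.

The geometric tools descend from economic cap coverings (Bárány and Larman, 1988), centred sections (Caffarelli, 1996) and the counting of caps by polarity (Arya et al., 2022). Lemma B.2 uses the reduction of the likelihood to convex sets found in Carpenter et al. (2018) and Kur, Dagan and Rakhlin (2019). The first step in the proof of Theorem 2.2 is an adaptation bound of the kind obtained by Feng et al. (2021) for $d\le3$, and by Kur et al. (2024) in convex regression.

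## 3 Discussion

### 3.1 Consequences for the smooth projection estimator

Fix $\underline q,M>0$. Let $\varphi_\theta$ be the $N(\theta,\underline qI_d)$ density, and let $\bar{\mathcal F}_d$ consist of the finite mixtures of $\{\varphi_\theta:\theta\in[-M,M]^d\}$. The SPE criterion with log-concave pilot, and its target, are

$$\widehat{\mathbb M}_n(f)=P_n(\widehat f-f)^2,\qquad \mathbb M_0(f)=P(f_0-f)^2 .$$

**Condition 1** [on true density]. There is a finite signed measure $\sigma$ such that $f_0(y)=\sigma\{t:t\ge y\}$ for almost every $y$, the inequality being coordinatewise.

This permits the integration by parts used by Battey and Liu. It holds for every product of univariate log-concave densities, including $f_*$.

**Proposition 3.1.** *Let $d\ge2$ and let $f_0\in\mathcal F_d^{LC}$ be fixed and satisfy Condition 1. With high probability, $\sup_{f\in\bar{\mathcal F}_d}|\widehat{\mathbb M}_n(f)-\mathbb M_0(f)|\lesssim s_n$. If $f_0=f_*$, then with high probability the supremum is $\approx s_n$, even when restricted to single components.*

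For this pilot, therefore, it is the distribution function that limits the rate. A squared density error of order $n^{-1/2}$ does not give a parametric rate for the criterion.

### 3.2 Comparison to Gaussian smoothing of the pilot

Chen and Samworth (2013) turn the pilot into a Gaussian mixture in another way. Their estimator $\widetilde f$ is the convolution of $\widehat f$ with $N(0,\frac n{n-1}\Sigma_n-\widehat\Sigma)$. Its bandwidth is thus set by the covariance deficit in Corollary 2.3.

**Proposition 3.2.** *For each fixed $d\ge2$, $\ \sup_{f_0\in\mathcal F_d^{LC}}\mathbb E\|\widetilde f-f_0\|_{\mathbb L_1}\approx s_n^{1/2}$ as $n\to\infty$.*

The unsmoothed MLE has worst-case $\mathbb L_1$ risk $\lesssim n^{-1/(d+1)}$. In the worst case, this smoothing therefore costs a power of $n$.

### 3.3 Further remarks

The loss in Table 1 is due to maximum likelihood and is not forced by log-concavity. Among log-concave densities whose distribution functions are within $C\sqrt{\log n/n}$ of $F_n$, choose one whose Hellinger distance to $\widehat f$ is within $1/n$ of the infimum. With high probability $f_0$ is a candidate, so this choice retains the Hellinger rate of $\widehat f$.

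Our results concern the worst case under a correctly specified model, and particular densities may enjoy faster rates. We do not determine the logarithmic factors.

## Appendix A. Further propositions

This appendix is deterministic, and $n$ is large. Let $A$ be a constant multiple of $\log n$. Let $\Omega$ be a convex body of diameter at most $CA$, and let $h$ be a lower semicontinuous convex function on $\Omega$ with $|h|\le CA$. Define

$$G(y,p)=h(y)-p\cdot y-\min_{z\in\Omega}\{h(z)-p\cdot z\},\qquad S(p,\eta)=\{y\in\Omega:G(y,p)\le\eta\}.$$

The convex body $S(p,\eta)$ is the *section* of slope $p$ and height $\eta>0$. If $G(z,p)=0$ and $K\ge1$, convexity gives

$$S(p,K\eta)\subset z+K\{S(p,\eta)-z\}. \tag{A.1}$$

We use Minkowski's fact that a convex body $S$ with centroid $x$ contains $x-(S-x)/d$. It implies that a non-negative concave function on $S$ is at most $d+1$ times its value at $x$.

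**Proposition A.1.**

*(i) Let $x$ be the centroid of $S=S(p,\eta)$ and let $0<\theta\le1$. If $G(y,q)\le\eta'$ for some $y\in x+(1-\theta)(S-x)$, then $G(\cdot,q)\le(d+1)(\eta+\eta')/\theta$ on $S$.*

*(ii) Suppose that the sections $S(p,\eta)$, $p\in\mathcal P$, lie in a Borel set $U$, and let $K\ge1$. There are countably many $p_l\in\mathcal P$ such that the sets $S(p_l,CK\eta)$ cover $\bigcup_{p\in\mathcal P}S(p,K\eta)$ and have total volume at most $CK^d|U|$.*

*Proof.* (i) The function $\ell=G(\cdot,q)-G(\cdot,p)+\eta$ is affine, and $\ell\ge G(\cdot,q)\ge0$ on $S$. Hence $\theta\ell(x)\le\ell(y)\le\eta+\eta'$. Apply Minkowski's fact.

(ii) Shrink each $S(p,\eta)$ by one half about its centroid, and take a maximal disjoint subfamily, with slopes $p_l$. Then $\sum_l|S(p_l,\eta)|\le2^d|U|$, and (A.1) gives the volume bound. Given $p\in\mathcal P$, its shrunken section meets some $S(p_l,\eta)$. By (i), the affine function $G(\cdot,p_l)-G(\cdot,p)$ takes values in $[-\eta,C\eta]$ on $S(p,\eta)$. By (A.1) it is at most $CK\eta$ on $S(p,K\eta)$. ∎

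**Proposition A.2.** *Let $x\in\operatorname{int}\Omega$ and $\eta>0$. There is a slope $p_x$, with $G(x,p_x)\le d\eta$, such that $S_x=S(p_x,G(x,p_x)+\eta)$ has centroid $x$. There is a parallelepiped $E_x$, centred at the origin, such that $x+E_x\subset S_x\subset x+CE_x$. Moreover:*

*(i) If $x+\frac34E_x$ meets $x'+\frac34E_{x'}$, then $E_x\subset CE_{x'}$. Doubling $\eta$ multiplies $|E_x|$ by at most $C$.*

*(ii) There is a compact set $E_x^*\ni p_x$, of volume $c\eta^d/|E_x|$, such that $S(q,\eta/2)\subset S_x\subset S(q,C\eta)$ for every $q\in E_x^*$.*

*Proof.* The function $p\mapsto\int_\Omega\{\eta+h(x)+p\cdot(y-x)-h(y)\}_+dy$ is differentiable, and it is coercive because $x$ is interior. At a minimiser $p_x$, its gradient $\int_{S_x}(y-x)\,dy$ vanishes. Minkowski's fact, applied to $\eta+G(x,p_x)-G(\cdot,p_x)$, gives $G(x,p_x)\le d\eta$. John's theorem, applied to $(S_x-x)\cap(x-S_x)$, gives $E_x$.

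In (i), Proposition A.1(i) shows that $S_x\subset S(p_{x'},C\eta)$. By (A.1), this set lies in a translate of $CE_{x'}$. The same argument compares the heights $\eta$ and $2\eta$ at one point.

For (ii), put $E_x^*=p_x+c\eta E_x^\circ$, where $E_x^\circ$ is the polar body. Let $G(z,p_x)=0$. If $c$ is small, (A.1) gives

$$|(q-p_x)\cdot(y-z)|\le\tfrac14\max\{\eta,G(y,p_x)\}\qquad(q\in E_x^*,\ y\in\Omega).$$

Now $G(y,q)-G(z,q)=G(y,p_x)-(q-p_x)\cdot(y-z)$. Minimising over $y$ shows that $G(z,q)\le\eta/4$. It follows that $G(y,q)\le C\eta$ on $S_x$, and that $G(y,q)>3\eta/4$ off $S_x$. ∎

We call $x+E_x$ the *$\eta$-cell* at $x$. A family of $\eta$-cells $x_i+E_i$ is a *packing* if the sets $x_i+c_*E_i$ are disjoint. By Proposition A.2(i), we can fix $c_*=c_*(d)>0$ so small that, for a maximal packing with centres in any given set, the sets $x_i+\frac14E_i$ cover that set. By comparison of volumes, each $x_i+\frac34E_i$ in a packing meets at most $C$ of the others.

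If $q\in E_i^*$, then $x_i+c_*E_i$ occupies at least a fixed fraction of $S(q,C\eta)$, by Proposition A.2(ii) and (A.1). In a packing, the sets $E_i^*$ therefore have bounded overlap. Hence

$$\sum_i|E_i|^{-1}\le C\eta^{-d}\Bigl|\bigcup_iE_i^*\Bigr|. \tag{A.2}$$

Let $\Omega^s$ be the convex set of points of $\Omega$ at distance at least $s$ from its boundary. Suppose that $x\in\Omega^s$ and $s^2/2\le\eta\le1$. The bound on $h$ gives $\|q\|\le CA/s$ for $q\in E_x^*$, and makes $h$ Lipschitz with constant $CA/s$ within distance $s/2$ of $x$. Consequently $E_x$ contains a centred ball of radius $cs\eta/A\ge n^{-2}$.

For a hyperplane $H$, let $W_\epsilon(h,H)$ be the union of all sections of height $\epsilon$ that meet $H$. Put $\kappa=2/m$.

**Proposition A.3.** *Let $s\le\epsilon\le4$ and $s^2/2\le\eta\le\min(\epsilon,1)$. Every packing of $\eta$-cells with centres in $W_\epsilon(h,H)\cap\Omega^s$ satisfies*

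$$\eta\,n^{-\kappa}\sum_i|E_i|^{1-\kappa}\lesssim\epsilon s .$$

*Proof.* We may assume that $H=\{y_1=0\}$ and that $H$ meets $\Omega$. Put $\Delta(q)=\min_{y\in H\cap\Omega}G(y,q)$, and write $S_i=S_{x_i}$. Each cell has a *parent* slope $r_i$ with $G(x_i,r_i)\le\epsilon$ and $\Delta(r_i)\le\epsilon$. By Proposition A.1(i), $S_i\subset S(r_i,\epsilon_1)$, where $\epsilon_1=C\epsilon$. Define

$$D_i=\max_{y\in S_i}|y_1|,\qquad B_i=1\vee\max_{q\in E_i^*}\|q_\perp\|_\infty,\qquad K_i=1\vee\max_{q\in E_i^*}\Delta(q)/\epsilon .$$

Group the cells according to the powers of two $D,B,K$ for which $D_i\in[D,2D)$, $B_i\in[B,2B)$ and $K_i\in[K,2K)$. We have $n^{-2}\le D_i\le CA$, $B_i\le CA/s$ and $K_i\le CA^2/s^2$, so there are $O(\log^3n)$ groups. Split each group in two: a cell is *regular* if $B=1$ or $\|r_{i,\perp}\|_\infty\ge B/2$, and *exceptional* otherwise. It suffices to treat one of the resulting groups. Let $V=\sum_i|E_i|$ over this group, so that $V\le C|\bigcup_iS_i|$.

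*Volume of the slopes.* Let $q\in E_i^*$. There is $y\in S_i$ with $|y_1|\ge D$, and $G(y,q)\le C\eta$. The definition of $G$ gives

$$\Delta(q+te_1)\ge\Delta(q)+ty_1-G(y,q).$$

If $q+te_1$ also belongs to the union of the sets $E_i^*$, it follows that $ty_1\le CK\epsilon$. Separating the two signs of $y_1$, we see that this union meets each line parallel to $e_1$ in length at most $CK\epsilon/D$. By (A.2),

$$\sum_i|E_i|^{-1}\le C\eta^{-d}B^{d-1}K\epsilon/D. \tag{A.3}$$

*Large $K$ confines cells to thin shells.* We claim that

$$V\le C|U|/K\quad\text{if the Borel set $U$ contains every }S(r_i,\epsilon_1). \tag{A.4}$$

This is clear for bounded $K$. Otherwise, use Proposition A.1(ii) to cover the parent sections by sections $U_l$ of height $C\epsilon$ that meet $H$ and have total volume at most $C|U|$. Let $z_l$ be the centroid of $U_l$.

For each $y\in S_i$ there is $q$ with $G(y,q)\le C\epsilon$ and $\Delta(q)\ge K\epsilon$. If $y\in z_l+(1-\theta)(U_l-z_l)$, Proposition A.1(i) gives $\Delta(q)\le C\epsilon/\theta$. This is impossible when $\theta$ is a sufficiently large multiple of $1/K$. Thus $\bigcup_iS_i$ is covered by the shells $U_l\setminus\{z_l+(1-\theta)(U_l-z_l)\}$. Their volumes are at most $d\theta|U_l|$, which proves (A.4).

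*Regular cells.* Suppose that $B\ge2$, and choose $j\ge2$ with $|r_{i,j}|\ge B/2$. If $y\in S(r_i,\epsilon_1)$ and $y+te_j\in\Omega$, then $tr_{i,j}\le CA$. So $y$ is within $CA/B$ of an endpoint of the chord of $\Omega$ through $y$ in direction $e_j$.

The set $U$ of points with this property for some $j\ge2$ has volume $\lesssim1/B$. Its intersection with $\{|y_1|\le2D\}$ has volume $\lesssim D/B$. When $B=1$, the same bounds hold with $U=\Omega$. Together with (A.4), this gives

$$V\lesssim\min\{D/B,\ 1/(KB)\}. \tag{A.5}$$

*Exceptional cells.* Here some $q\in E_i^*$ has $|q_j|\ge B$ for some $j\ge2$. Fix $j$ and the sign, say $q_j\ge B$. Let $y$ and $y+te_j$, with $t>0$, belong to sections $S_i$ and $S_{i'}$ of this kind. Then

$$tB-C\epsilon\le h(y+te_j)-h(y)\le tr_{i',j}+C\epsilon\le tB/2+C\epsilon ,$$

so $t\le C\epsilon/B$. Fubini's theorem, and (A.4) with $U=\Omega$, give

$$V\lesssim\min\{D\epsilon/B,\ 1/K\}. \tag{A.6}$$

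*Conclusion.* In (A.5) or (A.6), use the first bound $m-2$ times and the second bound once. This bounds $V^{m-1}B^{d-1}K/D$, up to logarithms, by $D^{m-3}B^{d-m}$ in the regular case and by $D^{m-3}\epsilon^{m-2}B^{d-m+1}$ in the exceptional case. Both are $\lesssim\epsilon/s$.

Hölder's inequality gives $(\sum_i|E_i|^{1-\kappa})^m\le V^{m-1}\sum_i|E_i|^{-1}$. By (A.3), $\eta\le\epsilon$ and $n^{-2}=s^{d+m-1}$,

$$\Bigl(\eta n^{-\kappa}\sum_i|E_i|^{1-\kappa}\Bigr)^m\lesssim\eta^{m-d}n^{-2}\epsilon^2/s\le(\epsilon s)^m(s/\epsilon)^{d-2}\le(\epsilon s)^m .\qquad∎$$

## Appendix B. Proofs

### B.1 Definitions and preliminary lemmata

Every log-concave density satisfies $f_0(y)\le e^{b_0-a_0\|y\|}$ for some $a_0>0$ and $b_0$. If $f_0$ has mean zero and identity covariance, these constants can be taken to depend only on $d$ (see Samworth, 2025, Lemma 3.2). Constants in this subsection depend on $f_0$ only through $a_0$ and $b_0$.

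Take $A$ to be a large multiple of $\log n$. Then the complement of $[-A,A]^d$ has probability at most $1/n$. With high probability, all observations lie in this cube and satisfy $\phi_0(Y_i)\ge-A$, so that $\phi_0\ge-A$ on $\mathcal C_n$. We work on this event. Put

$$\kappa'=\min\{1/2,\,2/(d+1)\},\qquad \delta_n=n^{-\kappa'} .$$

The ratio $\delta_n/s_n$ is a negative power of $n$.

Let $Q$ be a parallelepiped, the image of $[-1,1]^d$ under an affine bijection $T$. Let $\mathcal L(Q)$ consist of the functions $\psi$ for which $\psi\circ T$ is convex, 1-Lipschitz and bounded by one. We use two results of Bronshtein (1976); see also van der Vaart and Wellner (1996, §2.7).

- $\mathcal L(Q)$ has uniform $t$-nets of log-cardinality at most $Ct^{-d/2}$.
- The convex subsets of $Q$ admit brackets of volume $t|Q|$, with log-cardinality at most $Ct^{-(d-1)/2}$.

**Lemma B.1.** *Let $Q\subset[-A,A]^d$ be a deterministic parallelepiped and $R'$ a deterministic Borel set. With high probability, and with constants not depending on $Q$ or $R'$,*

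$$\sup_{\psi\in\mathcal L(Q)}|\nu(\psi\mathbf 1_{Q\cap R'})|\lesssim n^{-1}+n^{-\kappa}|Q|^{1-\kappa}, \tag{B.1}$$

$$\sup_{U\subset Q\ \mathrm{convex}}|\nu(U)|\lesssim n^{-1}+n^{-\kappa'}|Q|^{1-\kappa'}. \tag{B.2}$$

*Proof.* Put $N=1\vee n|Q|$, so that $nP(Q)\le CN$. Chain over dyadic $t$, using Bernstein's inequality and a union bound at each level.

For (B.1), stop at $t$ of order $N^{-2/d}$. A link at level $t$ contributes $\lesssim t\{(Nt^{-d/2})^{1/2}+t^{-d/2}\}\lesssim N^{1-\kappa}$ to $n\nu$. The remainder contributes at most $tn(P_n+P)(Q)\lesssim N^{1-\kappa}$.

For (B.2), chain the inner brackets and stop at $t$ of order $N^{-2/(d+1)}$. A link has variance at most $Ct|Q|$, and contributes $\lesssim(Nt^{(3-d)/2})^{1/2}+t^{-(d-1)/2}\lesssim N^{1-\kappa'}$. Each final bracket has $n(P_n+P)$-measure $\lesssim Nt+t^{-(d-1)/2}\lesssim N^{1-\kappa'}$. ∎

The lemma holds simultaneously for any polynomial number of pairs $(Q,R')$. Taking $Q=[-A,A]^d$ gives

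$$\sup_{U\ \mathrm{convex}}|\nu(U)|\lesssim\delta_n. \tag{B.3}$$

Let $w=\widehat\phi-\phi_0$ on $\mathcal C_n$ and $w=-\infty$ elsewhere. Put $\bar w=w\vee(-1)$ and $\rho=we^w-\bar w$, with $\rho=1$ off $\mathcal C_n$. Elementary calculus gives

$$\rho\ge c\min(w^2,1),\qquad \rho\ge c(e^{w/2}-1)^2 .$$

In particular, $CP\rho$ bounds the squared Hellinger distance between $\widehat f$ and $f_0$. Also

$$\nu\bar w=P\rho+P_n(\bar w-w)+(P_n-\widehat P)w. \tag{B.4}$$

All three terms on the right are non-negative, the last by (2.2).

**Lemma B.2.** *With high probability the following hold, where $\Omega=\{\widehat\phi\ge-2A\}$.*

*(i) $\widehat\phi\le C$ and $P\rho+P_n(\Omega^c)\lesssim\delta_n$.*

*(ii) For all $\epsilon>0$ and all $\psi$ such that $|\psi|\le\epsilon$ and $\widehat\phi+\psi$ is concave on $\Omega$, we have $(P_n-\widehat P)(\psi\mathbf 1_\Omega)\lesssim\epsilon\delta_n$.*

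*Proof.* (i) Let $t=\max\widehat\phi$. On $\mathcal C_n$ we have $\bar w=\max(\widehat\phi,\phi_0-1)-\phi_0$. The upper level sets of the maximum are unions of two convex sets. Inclusion–exclusion and (B.3) therefore give $|\nu\bar w|\lesssim(1+t_+)\delta_n$.

A log-concave density $f$ satisfies $\int f\log f\ge\log\|f\|_\infty-d$ (Bobkov and Madiman, 2011). Since $\bar w\le e^w$, it follows that $P\rho=\widehat Pw-P\bar w\ge t-d-b_0-1$. Now (B.4) gives first $t\le C$, and then $P\rho+P_n(\bar w-w)\lesssim\delta_n$. Finally, $\bar w-w\ge1$ on $\mathcal C_n\setminus\Omega$.

(ii) Put $\psi_0=\epsilon(\widehat\phi+2A-2)$. Let $\psi'=\min(\psi,\psi_0)$ on $\Omega$, and $\psi'=\psi_0$ on $\mathcal C_n\setminus\Omega$. On $\Omega$, the function $\widehat\phi+\psi'$ is a minimum of two concave functions. On $\{\widehat\phi<-2A+1\}$ it equals $\widehat\phi+\psi_0$. It is therefore locally concave, and hence concave, on $\mathcal C_n$. So (2.2) applies to $\psi'$.

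We have $\psi'=\psi$ where $\widehat\phi\ge-2A+3$. Elsewhere on $\mathcal C_n$, the bound $w\le\widehat\phi+A$ gives $|\psi'-\psi\mathbf 1_\Omega|\le3\epsilon(\bar w-w)$. Both $P_n(\bar w-w)$ and $\widehat P(\bar w-w)\le CP\rho$ are $\lesssim\delta_n$. ∎

Call a parallelepiped in $[-A,A]^d$ a *grid parallelepiped* if its affine map has coefficients in $n^{-3}\mathbb Z$. There are polynomially many of these.

**Lemma B.3.** *Let $R'$ be a deterministic convex set, or the complement of one. With high probability, the following holds simultaneously for all convex bodies $\Omega\subset[-A,A]^d$, hyperplanes $H_1,\dots,H_k$, numbers $\epsilon\ge s$, and lower semicontinuous convex $h_1,h_2:\Omega\to[-4A,4A]$ with $0\le h_1-h_2\le\epsilon$.*

*Put $v=(h_1-h_2)\mathbf 1_{\Omega\cap R'}$. If, for $i=1$ or $i=2$, $v$ vanishes on $\operatorname{int}\Omega\setminus\bigcup_jW_\epsilon(h_i,H_j)$, then $|\nu v|\lesssim\epsilon s$.*

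*Proof.* Assume (B.3), and assume (B.1) for all grid parallelepipeds, both with $R'$ and with $\mathbb R^d$. If $\epsilon\ge1$, apply (B.3) to the level sets of $h_1$ and $h_2$.

Let $\epsilon<1$, and use the cells of $h=h_1+h_2$. Since $|h-2h_i|\le\epsilon$, we have $W_\epsilon(h_i,H_j)\subset W_{4\epsilon}(h,H_j)$. Put $W=\Omega^s\cap\bigcup_jW_{4\epsilon}(h,H_j)$. The set $\Omega\setminus\Omega^s$ is a difference of convex sets and has volume $\lesssim s$. Hence $(P_n+P)(\Omega\setminus\Omega^s)\lesssim s$.

Choose a power of two $\eta_0\in(\epsilon s/2,\epsilon s]$. Then

$$v=\min(v,\eta_0)+\sum_\eta v_\eta,\qquad v_\eta=\min\{(v-\eta)_+,\eta\},$$

where the sum is over the $O(\log n)$ powers of two in $[\eta_0,\epsilon]$. The first term contributes at most $\epsilon s$. Fix $\eta$, and split $W$ into $W^+$, where the $\eta$-cell has volume at least $1/n$, and $W^-$, where it does not.

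*Large cells.* Take a maximal packing with centres in $W^+$. Let $\zeta_i$ be an affine copy of a fixed smooth function with values in $[0,1]$, equal to one on $x_i+\frac14E_i$ and supported in $x_i+\frac12E_i$. Put $\chi_i=\zeta_i\prod_{l<i}(1-\zeta_l)$. Then $0\le\sum_i\chi_i\le1$, and the sum equals one on $W^+$. By Proposition A.2(i), the first two derivatives of $\chi_i$ are bounded by $C$ in coordinates that map the $i$th cell to $[-1,1]^d$. We work in these coordinates.

The second differences of $h$ about the centre of the cell are at most $2\eta$, so the same is true of $h_1$ and $h_2$. Subtracting supporting affine functions at the centre gives

$$h_1-h_2=\ell+g_1-g_2,$$

where $\ell$ is affine and $g_1,g_2$ are convex with values in $[0,2\eta]$. Both $g_1$ and $g_2$ are $C\eta$-Lipschitz on $[-\frac34,\frac34]^d$.

If $h_1-h_2>2\eta$ throughout this smaller cube, then $v_\eta=\eta\mathbf 1_{R'}$ on it. Otherwise $\ell\le4\eta$ at one of its points, while $\ell\ge-2\eta$ on $[-1,1]^d$, and so $|\ell|\le C\eta$. In that case we write

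$$v_\eta=\{\max(\ell+g_1-\eta,\,g_2)-\max(\ell+g_1-2\eta,\,g_2)\}\mathbf 1_{R'} .$$

If $g$ is convex, bounded by one and 1-Lipschitz, then $\chi_ig+C\|\cdot\|^2$ is convex. Since $E_i$ contains a ball of radius $n^{-2}$, there is a grid parallelepiped $Q$ between $x_i+\frac12E_i$ and $x_i+\frac34E_i$. In both cases, therefore,

$$\chi_iv_\eta=C\eta(\psi_1-\psi_2)\mathbf 1_{Q\cap R'}\quad\text{with }\psi_1,\psi_2\in\mathcal L(Q).$$

By (B.1) and Proposition A.3, applied to each hyperplane,

$$\sum_i|\nu(\chi_iv_\eta)|\lesssim\eta n^{-\kappa}\sum_i|E_i|^{1-\kappa}\lesssim\epsilon s .$$

*Small cells.* The function $v_\eta(1-\sum_i\chi_i)$ lies in $[0,\eta]$ and vanishes outside $W^-\cup(\Omega\setminus\Omega^s)$. It remains to show that $W^-$ has outer $(P_n+P)$-measure $\lesssim\epsilon s/\eta$. By (B.1) with $\psi=1$, any cell with centre in $\Omega^s$ and height in $[\eta,1]$ satisfies $(P_n+P)(x+\frac14E_x)\lesssim|E_x|+1/n$.

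For $x\in W^-$, let $\eta'$ be the least dyadic height in $(\eta,1]$ at which the cell at $x$ has volume at least $1/n$, if there is one. That volume is at most $C/n$, by Proposition A.2(i). Cover the points with a given $\eta'$ by means of a maximal packing of $\eta'$-cells. Proposition A.3, with $4\epsilon\vee\eta'$ in place of $\epsilon$, shows that their measure is

$$\lesssim n^{-\kappa}\sum_i|E_i|^{1-\kappa}\lesssim(4\epsilon\vee\eta')s/\eta'\le4\epsilon s/\eta .$$

Cover the points for which no such $\eta'$ exists by means of a maximal packing of $N$ cells of height one. Each has volume below $1/n$, so (A.2) gives $Nn\lesssim s^{-d}$. These points have measure $\lesssim N/n\lesssim s^{-d}n^{-2}=s^{m-1}\le s$. ∎

### B.2 Proofs of main results

***Proof of Theorem 2.1.*** By affine equivariance, assume that $f_0$ has mean zero and identity covariance. Bounded values of $n$ are absorbed into $C$.

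Rounding the coefficients of half-spaces gives a deterministic subfamily of $\mathcal R_k$, of polynomial size, that brackets every member of $\mathcal R_k$ within $[-A,A]^d$ up to volume $\lesssim1/n$. Since $\widehat f\le C$, it suffices to treat one fixed $R$ and take a union bound. Let $H_1,\dots,H_k$ be its bounding hyperplanes. We show that $(P_n-\widehat P)g\lesssim s$ for both $g=\mathbf 1_R$ and $g=\mathbf 1_{R^c}$.

*Step 1: an admissible perturbation.* Let $\Omega$ be as in Lemma B.2, and put $h=-\widehat\phi$ on $\Omega$. Sections and $G$ refer to $h$. Let $\tilde h$ be the supremum of the affine minorants of $h-sg$ on $\Omega$. Then $h-s\le\tilde h\le h-sg$, so that

$$u=(h-sg-\tilde h)\mathbf 1_\Omega\quad\text{satisfies}\quad 0\le u\le s(1-g).$$

Lemma B.2, with $\psi=h-\tilde h=u+sg$ on $\Omega$, gives

$$s(P_n-\widehat P)g\le(\widehat P-P)u-\nu u+C(\log n)^Cs\delta_n. \tag{B.5}$$

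It suffices to show that $|\nu u|\lesssim s^2$ and $(\widehat P-P)u\lesssim s^2$.

*Step 2: the support of $u$.* Let $x\in\operatorname{int}\Omega$ satisfy $u(x)>\lambda s$, where $\lambda>0$. We claim that, for every $p$,

$$S\bigl(p,\ G(x,p)/\lambda+s\bigr)\ \text{ meets one of }H_1,\dots,H_k. \tag{B.6}$$

Indeed, $g(x)=0$ and $\lambda<1$. At an interior point, $\tilde h(x)$ is the infimum of $\sum_it_i(h-sg)(y_i)$ over finite convex combinations $x=\sum_it_iy_i$. So there is a combination for which, with $\theta=\sum_it_ig(y_i)$,

$$0\le\sum_it_iG(y_i,p)-G(x,p)<(\theta-\lambda)s .$$

Hence $\theta>\lambda$, and some $y_i$ with $g(y_i)=1$ has $G(y_i,p)\le G(x,p)/\lambda+s$. The section in (B.6) contains both $x$ and this $y_i$. It therefore meets the boundary of $R$, which proves the claim.

Taking $p$ to be a subgradient of $h$ at $x$ shows that $u$ vanishes on $\operatorname{int}\Omega\setminus\bigcup_jW_s(h,H_j)$. Since $u=(h-\tilde h)\mathbf 1_{\Omega\cap\{g=0\}}$, Lemma B.3 gives $|\nu u|\lesssim s^2$.

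*Step 3: overshoot of the MLE on the support of $u$.* We have

$$(\widehat P-P)u=\int u(1-e^{-w})\,d\widehat P\le\int u\min(w_+,1)\,d\widehat P. \tag{B.7}$$

Points with $u\le s^2$ or $w\le s$ contribute at most $s^2$. At almost every other $x\in\operatorname{int}\Omega$, the function $\phi_0$ is differentiable. Let $\ell_x\ge\phi_0$ be its tangent affine function there, and put

$$e(x)=\max_\Omega(\widehat\phi-\ell_x)\in[w(x),2A].$$

Divide these points into $O(\log^2n)$ sets

$$\Gamma=\{x:\ \lambda s<u(x)\le2\lambda s,\ \ \epsilon<e(x)\le2\epsilon\},\qquad\lambda,\epsilon\in\{s,2s,4s,\dots\}.$$

Fix a non-empty $\Gamma$, and define $v=\sup_{x\in\Gamma}(\widehat\phi-\ell_x)_+\mathbf 1_\Omega$. Then $0\le v\le\min(2\epsilon,w_+)$, and $h+v$ is convex and lower semicontinuous on $\Omega$. With $r_x=-\nabla\ell_x$,

$$G(y,r_x)=e(x)-(\widehat\phi-\ell_x)(y).$$

In particular $G(x,r_x)\le2\epsilon$, so by (B.6) the section $S(r_x,3\epsilon/\lambda)$ meets some $H_j$. These sections cover $\{v>0\}$, and Lemma B.3 gives $|\nu v|\lesssim\epsilon s/\lambda$.

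Lemma B.2(ii), with $\psi=-v$, gives $(\widehat P-P_n)v\lesssim\epsilon\delta_n$. Since $v\le w_+$ and $v\le2A$, we obtain

$$\widehat Pv^2\lesssim\int v(1-e^{-w})\,d\widehat P=(\widehat P-P)v\lesssim\epsilon s/\lambda. \tag{B.8}$$

*Step 4: the mass of $\Gamma$.* For an integer $j$, put

$$\Omega_j=\Omega\cap\{\widehat\phi\ge j\},\qquad\Gamma_j=\Gamma\cap\{j+1\le\widehat\phi<j+2\}.$$

Let $x\in\Gamma_j$, and let $z$ maximise $\widehat\phi-\ell_x$ on $\Omega$. The oscillation of $\widehat\phi$ on $\Omega$ is at most $3A$. By concavity, the point $x+(z-x)/(3A)$ therefore lies in $\Omega_j$, and $\widehat\phi-\ell_x\ge\epsilon/(3A)$ there.

Consider sections of slope $r_x$ for the restriction of $h$ to $\Omega_j$. The section of height $\epsilon/(6A)$ lies in $\{v\ge\epsilon/(6A)\}$, and the section of height $2\epsilon$ contains $x$. Proposition A.1(ii), with $K=12A$, yields

$$|\Gamma_j|\lesssim|\Omega_j\cap\{v\ge\epsilon/(6A)\}| .$$

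Multiply by $e^{j+2}$ and sum over the $O(A)$ relevant values of $j$. By Markov's inequality and (B.8),

$$\widehat P(\Gamma)\lesssim\widehat P\{v\ge\epsilon/(6A)\}\lesssim\epsilon^{-2}\widehat Pv^2\lesssim s/(\lambda\epsilon).$$

The contribution of $\Gamma$ to (B.7) is at most $4\lambda s\epsilon\widehat P(\Gamma)\lesssim s^2$. Summing over $\Gamma$ and returning to (B.5) completes the proof. ∎

***Proof of Theorem 2.2.*** Put

$$\tau_1=(P_n-\widehat P)y_1^2=(\Sigma_n-\widehat\Sigma)_{11},\qquad\tau_\perp=(P_n-\widehat P)\|y_\perp\|^2 .$$

Writing $y_1^2=\int_0^12t\,\mathbf 1\{y_1>t\}\,dt$ shows that $\tau_1\le\|\widehat F-F_n\|_\infty$. Since $(P_n-\widehat P)\widehat\phi=0$, identity (B.4) gives

$$P\rho+\tau_\perp/2\le\nu\bar w. \tag{B.9}$$

*Step 1: $P\rho+\tau_\perp\lesssim s^2$.* Divide the cube into prisms of length one in the first coordinate and width $r=1/\lceil s^{-1/2}\rceil$ in the others. Divide each side of each prism into the intervals with relative positions $[2^{-j-1},2^{-j}]$, $1\le j\le\log_2n$, and their mirror images. Products of these intervals give $O(\log^dn)$ boxes $Q$ in each prism.

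Write $tQ$ for the concentric dilate of $Q$. The boxes $2Q$ stay within their prisms and have bounded overlap. The part of the cube not covered by the boxes is deterministic and has volume at most $C/n$. Since $|\bar w|\le C$, it contributes $\lesssim1/n$ to $\nu\bar w$ with high probability. We assume the conclusions of Lemma B.1 for all the boxes.

On $2Q$, write $w=w_Q+g_Q$, where $w_Q$ is $\widehat\phi$ minus the tangent to $\log f_*$ at the centre of $Q$. Then $w_Q$ is concave, $0\le g_Q\le Cs$, and $g_Q\in Cs\mathcal L(Q)$. Put

$$a_Q^2=|Q|^{-1}\int_{2Q}\min(w^2,1).$$

Suppose first that $a_Q\le c_0$, a small constant. By Chebyshev's inequality, $|w_Q|\le t=C(a_Q+s)$ on all but a fraction $8^{-d}/4$ of $2Q$. The convex set $\{w_Q\ge-t\}$ then contains $\frac74Q$, because a half-space through a point of $\frac74Q$ contains a fraction at least $8^{-d}/2$ of $2Q$.

For $y\in\frac32Q$, some $z\in\frac74Q$ has $w_Q((y+z)/2)\le t$, and so $w_Q(y)\le3t$. Thus $|w_Q|\le3t$ on $\frac32Q$, whence $-w_Q\in Ct\mathcal L(Q)$. If $c_0$ is small, we also have $\bar w=w$ on $Q$. By (B.1),

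$$|\nu(\bar w\mathbf 1_Q)|\lesssim(a_Q+s)(n^{-1}+n^{-\kappa}|Q|^{1-\kappa}).$$

If instead $a_Q>c_0$, the level-set argument of Lemma B.2 and (B.2) give $|\nu(\bar w\mathbf 1_Q)|\lesssim n^{-1}+n^{-\kappa'}|Q|^{1-\kappa'}$.

In either case, Young's inequality shows that, for any fixed $c_1>0$,

$$|\nu(\bar w\mathbf 1_Q)|\le c_1a_Q^2|Q|+s^2|Q|+C(\log n)^C\{n^{-1}+n^{-2\kappa}|Q|^{1-2\kappa}\}.$$

Now $\sum_Qa_Q^2|Q|\le CP\rho$, $2\kappa\le1$, $|Q|\le r^{d-1}$ and $(nr^{d-1})^{-2\kappa}\le Cs^2$. Summing with $c_1$ small gives $\nu\bar w\le\frac12P\rho+C(\log n)^Cs^2$. By (B.9), there is a deterministic $\Lambda=C(\log n)^C\ge1$ such that, with high probability,

$$\tau_\perp\le\Lambda s^2,\qquad\|\widehat f-f_*\|_{\mathbb L_1}\le\Lambda s. \tag{B.10}$$

*Step 2: $\tau_1\gtrsim s$.* Partition the cube into congruent boxes with first side $\alpha$ and other sides $\beta$. We require their volume $\omega=\alpha\beta^{d-1}$ to satisfy $n\omega\ge1$ and $\omega\log n\to0$. Place on each box a rescaled copy $\zeta_j$ of a fixed non-zero smooth function with values in $[0,1]$ and support in the interior. Put $Z=\sum_j|\nu\zeta_j|$.

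The second moment of $n\nu\zeta_j$ is at least $cn\omega$, and its fourth moment is at most $C(n\omega)^2$. Hölder's inequality therefore gives $\mathbb EZ\ge c(n\omega)^{-1/2}$. Changing one observation changes $Z$ by at most $2/n$. By the bounded differences inequality, $Z\ge c(n\omega)^{-1/2}$ with high probability.

Let $g=\sum_j\operatorname{sign}(\nu\zeta_j)\zeta_j$. Then $\nu g=Z$, $|g|\le1$, and $C(y_1^2/\alpha^2+\|y_\perp\|^2/\beta^2)-g$ is convex. By (2.2) and (B.10),

$$c(n\omega)^{-1/2}\le(P_n-\widehat P)g+(\widehat P-P)g\le C\tau_1/\alpha^2+C\Lambda s^2/\beta^2+\Lambda s. \tag{B.11}$$

Let $C_1$ be a large constant. In the following choices, round $\beta$ and then $\alpha$ up to reciprocals of integers.

- If $d\le4$, take $\beta=s^{1/2}$ and $\alpha=(C_1\Lambda)^{-2}$. The left side of (B.11) is at least $cC_1\Lambda s$, which is more than twice the sum of the last two terms. Hence $\tau_1\ge c\alpha^2s\gtrsim s$.
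- If $d\ge5$, take $\beta=C_1\Lambda^{1/2}s$ and $\alpha=(n\beta^{d-1})^{-1}$. The left side is at least $c$, which is again more than twice the sum of the last two terms. Hence $\tau_1\ge c\alpha^2\gtrsim n^{-2}s^{2-2d}=s$. ∎

***Proof of Corollary 2.3.*** The first two rates follow from Theorems 2.1 and 2.2, because $\mathbb E\|F_n-F_0\|_\infty\le Cn^{-1/2}$.

The trace is affine invariant. When $f_0$ has mean zero and identity covariance, it equals $(P_n-\widehat P)\|y\|^2$. If the data lie in $[-A,A]^d$, this is at most $CA^2\sup_{R\in\mathcal R_1}|P_n(R)-\widehat P(R)|$, which is $\lesssim s$ with high probability. On the complementary event, use the bound $P_n\|y\|^2$ and the Cauchy–Schwarz inequality. For $f_0=f_*$ the trace is at least $c\tau_1$, since $\Sigma_n-\widehat\Sigma$ is non-negative definite. ∎

***Proof of Proposition 3.1.*** We have

$$\widehat{\mathbb M}_n(f)-\mathbb M_0(f)=\nu(\widehat f-f)^2+P(\widehat f-f_0)^2+2(\widehat P-P)\{f_0(f_0-f)\}. \tag{B.12}$$

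The functions $\widehat f^2$, $\widehat f\varphi_\theta$ and $\varphi_\theta\varphi_{\theta'}$ are uniformly bounded and log-concave. By (B.3), the first term is $\lesssim\delta_n$ uniformly in $f$. The second is $\lesssim\delta_n$ by Lemma B.2(i).

Functions of the form in Condition 1 are closed under products: push the product measure forward under the coordinatewise minimum. They include $\varphi_\theta$, with a measure whose total variation does not depend on $\theta$. For such a function $g$, Fubini's theorem gives $(\widehat P-P)g=\int(\widehat F-F_0)\,d\sigma$. The third term is thus at most $C\|\widehat F-F_0\|_\infty\lesssim s$ in absolute value.

Now let $f_0=f_*$, and let $\varphi$ be the univariate $N(0,\underline q)$ density. The differences $\varphi''(\cdot-t)-\varphi''(\cdot-t')$, with $t,t'\in[-M,M]$, span a dense subspace of $C[0,1]$. To see this, suppose that a finite signed measure annihilates them. Its convolution with $\varphi''$ is analytic, constant on an interval and zero at infinity. The convolution therefore vanishes, and taking Fourier transforms shows that the measure does too.

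Hence there are finitely many fixed $\theta_j=(t_j,0,\dots,0)$ and $c_j$, with $\sum_jc_j=0$, such that $g=f_*\sum_jc_j\varphi_{\theta_j}$ satisfies $\partial^2g/\partial y_1^2\ge1$ on the cube. The function $g-y_1^2/4+C\|y_\perp\|^2$ is then convex there. By (2.2), Theorem 2.2 and (B.10),

$$(P_n-\widehat P)g\ge\tau_1/4-C\tau_\perp\gtrsim s .$$

By (B.12) and (B.3), the sum $\sum_jc_j(\widehat{\mathbb M}_n-\mathbb M_0)(\varphi_{\theta_j})$ differs from $2(P_n-\widehat P)g$ by $\lesssim\delta_n$. This proves the lower bound. ∎

***Proof of Proposition 3.2.*** For the upper bound, affine equivariance allows us to assume that $f_0$ has mean zero and identity covariance. With high probability, $\widehat f$ is bounded by $C$, is supported in $[-A,A]^d$ and is unimodal on every line. Hence $\|\widehat f(\cdot-z)-\widehat f\|_{\mathbb L_1}\lesssim\|z\|$.

By the proof of Corollary 2.3, the smoothing covariance has trace $\lesssim s$. Thus $\|\widetilde f-\widehat f\|_{\mathbb L_1}\lesssim s^{1/2}$. Lemma B.2(i) gives $\|\widehat f-f_0\|_{\mathbb L_1}\lesssim\delta_n^{1/2}\le s^{1/2}$. The loss is bounded, so the complementary event is negligible.

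For the lower bound, take $f_0=f_*$. Let $t^2\le1$ be the first diagonal entry of the smoothing covariance. With high probability, $t^2\ge\tau_1\gtrsim s$, and (B.10) gives $\widehat P\{y_1\le t\}\ge t-\Lambda s\ge t/2$. Smoothing moves a fixed fraction of this mass into $\{y_1<0\}$, where $f_*$ vanishes. Hence $\|\widetilde f-f_*\|_{\mathbb L_1}\ge ct\gtrsim s^{1/2}$. ∎
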